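# Exact Patch Methods for Grid-Discretized Integer Optimal Control with Total Variation Regularization Can Take Exponentially Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-SLIP algorithm of Baraldi and Manns replaces one large trust-region subproblem by smaller ones on overlapping patches. We show that this can raise the number of iterations from one to exponentially many. Fix a dimension $d\ge2$, a trust-region radius, and a decomposition that satisfies a mild geometric condition. On every sufficiently fine uniform grid with $N^d$ cells, we construct a linear objective with total variation regularization and a starting point for which the undecomposed method finds a global minimizer in one step. With exact patch solves, every patch selection rule needs $2^{\Omega(N^{d-1})}$ updates to reach a patchwise optimal point. For exponentially many updates, the optimality gap stays above a constant that is independent of $N$, although it is exponentially small at the end. For linear objectives and a nonbinding trust region, we prove the matching upper bound $2^{O(N^{d-1})}$. The main ingredient is a planar threshold network with positive symmetric weights that counts to $2^m$ with $O(m)$ edges.

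## 1 Introduction

Let $\Omega=(0,1)^d$, $\alpha>0$, and $W=\{w_1<\dots<w_M\}\subset\mathbb Z$ with $M\ge2$. We are concerned with the cost of applying domain decomposition to

$$
\min_w\ J(w):=F(w)+\alpha\operatorname{TV}(w)\quad\text{s.t.}\quad w(x)\in W\text{ for a.e. }x\in\Omega. \tag{P}
$$

The trust-region method SLIP [8, 9] linearizes $F$, keeps the total variation, and minimizes the result over an $L^1$-ball. Its discretized subproblems are large integer programs. Baraldi and Manns [1] therefore restrict each subproblem to one patch of an overlapping cover of $\Omega$. For their greedy algorithm, block-SLIP, they prove stationarity of accumulation points under regularity assumptions, as was known for SLIP. They report a speedup of more than $100$ on their largest two-dimensional instance and suggest random patch selection as a further improvement. A randomized variant has since been shown to converge almost surely [2].

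These guarantees are asymptotic. On a grid, block-SLIP terminates after finitely many iterations, and its advantage depends on how many it needs. One may hope for a polynomial bound, at least with generous overlap or a good selection rule. Linear $F$ is the most favorable setting: the model is exact, no step is rejected, and the discretized problem (P) is a minimum cut problem; see [10, §3.4]. We show that there is no such bound even in this setting.

The closest earlier lower bounds concern local dynamics on weighted graphs. Symmetric threshold networks can have exponentially long transients [4], also with positive weights and synchronous updates [6]. Opinion games admit exponentially long best-response sequences if an adversary chooses the order [3]. For local search for the maximum cut, there are instances on which every pivot rule is exponential [11, 12].

These results do not cover (P). Its graph is a grid, hence planar for $d=2$, and all edges have the same weight and favor agreement. Moreover, a patch step optimizes globally over a fixed fraction of all variables. Planarity is a serious restriction for dynamics that favor agreement, because signals are hard to cross. Crossings for the majority rule on the square lattice were found only recently [13], and the transients of that rule have polynomial length.

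### 1.1 Contribution

We use the discretization from the experiments in [1] and assume, as [1] does, that subproblems are solved exactly.

Our main result, Theorem 3.3, gives linear instances on which $2^{\Omega(N^{d-1})}$ patch updates are needed for $d\ge2$. It applies to every $W$, every radius, and every decomposition that satisfies Assumption 3.2, which includes both two-dimensional decompositions in [1]. At each iterate only one patch admits an improvement, and its minimizer is unique. Thus no greedy, cyclic, or random rule does better, nor does a rule that knows the whole instance. Stopping early leaves an optimality gap of at least a fixed multiple of $\alpha$.

Theorem 6.1 shows that the exponent $N^{d-1}$ is optimal for linear $F$ and a nonbinding radius. In that setting, the number of updates is bounded independently of $N$ if $d=1$. The lower bound persists under refinement of a grid that is aligned with the patches. It also holds for suitable tracking objectives, and for a convex objective with binary controls started at zero (Corollary 6.2). For linear $F$, the exponential cost disappears if patch steps are first allowed only to raise the control and then only to lower it (Proposition 6.3).

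The proof rests on a planar counter with positive symmetric weights, for which we know of no precedent. It uses the following known devices:

- storing each signal together with its complement to avoid negations [5];
- geometrically decreasing weights that direct signals in a symmetric network, see [14];
- light feedback edges that break ties between heavy edges in a recursive construction [11, 12];
- drawing a graph in a grid against a background that is pinned by large costs [10, §3.2].

Our results concern the worst case and do not conflict with the speedups observed in [1]. They do not cover the algorithm in function space, nor the inexact solves and the two-mesh discretization of the total variation used in [2].

### 1.2 Structure of the remainder

Section 2 fixes the notation. Section 3 defines patch methods and states the lower bound. We construct the counter in Section 4 and transfer it to the grid in Section 5. Section 6 contains the upper bounds and the extensions. A graph layout lemma is proved in Appendix A.

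## 2 Notation

We write $[n]=\{1,\dots,n\}$, and $\vee$ and $\wedge$ for maximum and minimum. We divide $\Omega$ into $N^d$ open cubes, called *cells*, of side $h=1/N$, and write $z\sim z'$ if two cells share a facet. Let $X_N$ be the set of $W$-valued functions that are constant on each cell. For $w\in X_N$,

$$
\operatorname{TV}(w)=h^{d-1}\sum_{z\sim z'}|w(z)-w(z')|,
$$

where each pair is counted once. We set $J^*=\min_{X_N}J$ and denote the inner product of $L^2(\Omega)$ by $(\cdot,\cdot)$.

The set $\mathcal D$ of *patches* is a finite cover of $\Omega$ by Lipschitz domains $D\subset\Omega$. A cell *belongs to* $D$ if its center lies in $D$.

A *network* is a bipartite graph with sides $V_L,V_R$, edge weights $\kappa_e>0$, and thresholds $\theta_v\in\mathbb R$. The energy of a state $\xi\in\{0,1\}^{V_L\cup V_R}$ is

$$
E(\xi)=\sum_v\theta_v\xi_v-\sum_{e=\{u,v\}}\kappa_e\xi_u\xi_v .
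$$

The *left update* keeps $\xi$ on $V_R$. For $v\in V_L$, it sets $\xi_v=1$ if $\sum_{e=\{u,v\}}\kappa_e\xi_u>\theta_v$, and $\xi_v=0$ otherwise. The *right update* is defined symmetrically. The network is *nondegenerate* if equality cannot occur in these tests. In that case each update yields the unique minimizer of $E$ over the variables of its side.

## 3 Trust-region Patch Methods

For $\bar w\in X_N$, the discretized subproblem $\operatorname{TRP}(\bar w,D,\Delta)$ of [1] is

$$
\begin{aligned}
\min_{w\in X_N}\ &(\nabla F(\bar w),w-\bar w)+\alpha\operatorname{TV}(w)-\alpha\operatorname{TV}(\bar w)\\
\text{s.t. }\ &\|w-\bar w\|_{L^1}\le\Delta,\quad w=\bar w\text{ on all cells that do not belong to }D.
\end{aligned}
$$

The negative of its optimal value is the predicted reduction $\operatorname{pred}$. The actual reduction of a minimizer $w$ is $\operatorname{ared}=J(\bar w)-J(w)$. For a fixed $\sigma\in(0,1)$, a minimizer is *acceptable* if $\operatorname{pred}>0$ and $\operatorname{ared}\ge\sigma\operatorname{pred}$.

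**Definition 3.1 (Patch method).** Let $\Delta^0>0$. A *patch method* repeats the following steps at its current iterate $\bar w$.

1. It selects one or more patches by an arbitrary rule.
2. For each selected $D$, it solves $\operatorname{TRP}(\bar w,D,\Delta)$ exactly with some $\Delta\ge\Delta^0$. If $\operatorname{pred}>0$ and the minimizer is not acceptable, it may retry with smaller radii.
3. It either keeps $\bar w$, or successively overwrites $\bar w$ on some of the selected patches by their acceptable minimizers, such that $J$ decreases strictly. The latter is called an *update*.

Block-SLIP [1, §4], including its acceleration loop, is a patch method. It selects all patches and stops only if it finds no acceptable minimizer. SLIP corresponds to $\mathcal D=\{\Omega\}$. For linear $F$ we have $\operatorname{ared}=\operatorname{pred}$, so the radius is never reduced.

A lower bound must exclude covers that contain $\Omega$ itself. We require two overlapping patches, each of which has a part of the domain to itself.

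**Assumption 3.2.** There are distinct $D_L,D_R\in\mathcal D$ and points $x_L,x_0,x_R$, in this order on a line parallel to a coordinate axis, such that

1. $[x_L,x_0]\subset D_L$ and $[x_0,x_R]\subset D_R$;
2. $x_L\notin\overline D$ for all patches $D\ne D_L$, and $x_R\notin\overline D$ for all patches $D\ne D_R$.

For the decompositions in [1, §6.2], take the line at height $0.2$. The abscissae $0.2,0.5,0.8$ work for four patches, and $0.2,0.35,0.5$ work for nine. Two strips that each cover $99\,\%$ of $\Omega$ also satisfy the assumption.

**Theorem 3.3.** *Let $d\ge2$ and let Assumption 3.2 hold. There are $c>0$ and $N_0$, depending only on $d,W,\mathcal D,\Delta^0$, with the following property. For all $N\ge N_0$ and $\alpha>0$, there are a cellwise constant $g$ with $\|g\|_{L^\infty}\le(2d+1)\alpha N$ and controls $w^0,\dots,w^T\in X_N$ such that the following holds for $F(w)=(g,w)$.*

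*(a) Let $\Delta\in[\Delta^0,\infty]$. For $n<T$, there is exactly one patch $D$ on which $\operatorname{TRP}(w^n,D,\Delta)$ has $\operatorname{pred}>0$, and its unique minimizer is $w^{n+1}$. On all other patches, and on all patches if $n=T$, the unique minimizer is $w^n$.*

*(b) We have $T>2^{cN^{d-1}}$ and*

$$
J(w^n)-J^*\ge c\alpha\quad\text{for }n\le2^{cN^{d-1}},\qquad J(w^T)-J^*\le2^{-cN^{d-1}}\alpha .
$$

*(c) Every minimizer of $\operatorname{TRP}(w^0,\Omega,\Delta^0)$ minimizes $J$ over $X_N$.*

*In particular, every patch method started at $w^0$ is at $w^n$ after $n$ updates. Block-SLIP performs $T$ updates, whereas SLIP performs one.*

The proof requires some preparation and is given at the end of Section 5.

## 4 A Planar Counter

We first prove the analog of Theorem 3.3 for networks.

**Proposition 4.1.** *For every $m\ge1$, there are a nondegenerate network with $50m+6$ edges and a state $\xi^0$ with the following properties.*

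1. *The graph arises from a connected planar graph with vertex set $V_L$ by subdividing every edge once. Its edges can be numbered so that the numbers of any two edges with a common vertex differ by less than $96$.*
2. *Every vertex satisfies $|\theta_v|\le1$ and $\sum_{e\ni v}\kappa_e<1$.*
3. *The right update fixes $\xi^0$. Let $\xi^1,\xi^2,\dots$ arise by alternating updates, starting on the left, and let $T$ be the first index with $\xi^{T+1}=\xi^T$. Then both updates fix $\xi^T$, we have $T>2^m$, and*

$$
E(\xi^n)-\min E\ge m/5\quad\text{for }n\le2^m,\qquad E(\xi^T)-\min E\le2^{-m}.
$$

The network simulates a system of binary *gates* that are updated synchronously. A superscript $+$ denotes the value at the next time. We set $p_m^+=0$ and $r_0^+=p_0$. For $k\in[m]$, *level* $k$ consists of the rules

$$
\begin{aligned}
a_k^+&=p_k\vee(a_k\wedge\bar r_{k-1}),&\qquad b_k^+&=a_k,&\qquad s_k^+&=p_k\vee b_k,\\
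p_{k-1}^+&=s_k\wedge(p_{k-1}\vee f_k),& y_k^+&=r_{k-1},& f_k^+&=p_k\vee y_k,\\
r_k^+&=r_{k-1}\wedge\bar a_k .
\end{aligned}\tag{4.1}
$$

Here $\bar v$ is a separate gate, the *dual* of $v$. Every gate above has a dual, whose rule arises by exchanging $\vee$ with $\wedge$, $0$ with $1$, and barred with unbarred gates. Thus no rule contains a negation. At time $0$, we set $p_m=1$, all other unbarred gates to $0$, and $\bar v=1-v$.

Level $k$ receives a pulse on $p_k$, forwards it to $p_{k-1}$, and records it in $a_k$. The first answer on $r_{k-1}$ erases the record and triggers a second pulse on $p_{k-1}$. The second answer is passed on to $r_k$. Each level therefore doubles the response time.

**Lemma 4.2.** *The gate $r_m$ has the value $1$ at time $\tau_m:=7\cdot2^m-6$ and at no other time.*

*Proof.* By De Morgan's laws, $\bar v=1-v$ holds at all times, so it suffices to consider the unbarred gates. Let $\tau_0=1$ and $\tau_k=2\tau_{k-1}+6$, which gives the stated value of $\tau_m$. Define sets of times by

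$$
P_m=\{0\},\qquad P_{k-1}=P_k+\{2,\tau_{k-1}+5\}.
$$

Distinct elements of $P_k$ differ by at least $\tau_k+3$. Indeed, if this holds for $k$, then consecutive elements of $P_{k-1}$ differ by $\tau_{k-1}+3$ or by at least $\tau_k-\tau_{k-1}=\tau_{k-1}+6$.

Fix $k\in[m]$ and write $\tau=\tau_{k-1}$. We claim that each gate below equals $1$ exactly at the times $P_k+A$, where intervals consist of integers.

| gate | $A$ |
|---|---|
| $p_k$ | $\{0\}$ |
| $a_k$ | $[1,\tau+2]$ |
| $b_k$ | $[2,\tau+3]$ |
| $s_k$ | $\{1\}\cup[3,\tau+4]$ |
| $p_{k-1}$ | $\{2,\ \tau+5\}$ |
| $r_{k-1}$ | $\{\tau+2,\ 2\tau+5\}$ |
| $y_k$ | $\{\tau+3,\ 2\tau+6\}$ |
| $f_k$ | $\{1,\ \tau+4,\ 2\tau+7\}$ |
| $r_k$ | $\{2\tau+6\}$ |

The tables of different levels are consistent, since they assign the times $P_j$ to $p_j$ and $P_j+\tau_j$ to $r_j$. They agree with the initial values and with the rules for $p_m$ and $r_0$. Because the system is deterministic, it remains to check (4.1).

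The windows $t+[0,2\tau+8]$, $t\in P_k$, are disjoint. Outside them and at their last time, all nine gates vanish, and then all seven rules return $0$. Thus we may consider a single window and take $t=0$.

The rules for $b_k,s_k,y_k,f_k$ take unions and shift them by one, in agreement with the table. The gate $a_k$ is switched on at time $1$ and is switched off one step after the first pulse of $r_{k-1}$, that is, at time $\tau+3$. The conjunction $s_k\wedge p_{k-1}$ is never $1$, and $s_k\wedge f_k=1$ exactly at times $1$ and $\tau+4$. This gives the row of $p_{k-1}$. Finally, $r_{k-1}=1$ and $a_k=0$ hold together only at time $2\tau+5$, which gives the row of $r_k$. ∎

To obtain a large optimality gap, we append gates $q_0,\dots,q_m$ without duals. They start at $0$ and obey

$$
q_0^+=q_0\vee r_m,\qquad q_i^+=q_i\vee q_{i-1}\quad(0<i<m),\qquad q_m^+=q_{m-1}.
$$

By Lemma 4.2, all $q_i$ vanish up to time $\tau_m$, and all equal $1$ from time $\tau_m+m+1$ on.

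Let $G$ be the directed graph on all gates that has an arc $u\to v$ whenever $u\ne v$ occurs in the rule for $v$. It has $24$ arcs per level, the arcs $p_0\to r_0$ and $\bar p_0\to\bar r_0$, and $m+1$ arcs into the $q_i$. These are $25m+3$ arcs in total, and the underlying graph is connected.

**Lemma 4.3.** *The graph $G$ is planar.*

*Proof.* Place $p_k$ at $(k+1,0)$, $s_k$ at $(k+\frac12,0)$, and $r_k$ at $(0,k+1)$. Place their duals at the opposite points, and let the $q_i$ continue the ray of the $r_k$. The arcs $p_k\to s_k\to p_{k-1}$ and $r_{k-1}\to r_k$, their duals, and the arcs into the $q_i$ run along the axes. The arcs $p_0\to r_0$ and $\bar p_0\to\bar r_0$ are disjoint chords of the unit disk.

The axes cut the annulus $k<|x|<k+1$ into four sectors. The remaining arcs of level $k$ form four subdivided stars.

- The star with center $f_k$ has legs to $p_k$, to $p_{k-1}$, and through $y_k$ to $r_{k-1}$. Its leaves lie on the boundary of the sector in the first quadrant.
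- The star with center $a_k$ has legs to $p_k$, to $\bar r_{k-1}$, to $\bar r_k$, and through $b_k$ to $s_k$. Its leaves lie on the boundary of the sector in the fourth quadrant.
- The two dual stars have their leaves on the boundaries of the sectors in the third and second quadrants, respectively.

Each closed sector is a topological disk, so its star can be drawn inside it without crossings. ∎

Next, we write the rules as threshold tests in which the weight of a gate on itself is three times its total outgoing weight. This relation will allow us to make the weights symmetric.

**Lemma 4.4.** *Let $\omega\in\mathbb N$. There are positive integer weights $\mu_e$ on the arcs of $G$ and thresholds $\theta_v\in\mathbb Z+\frac12$ such that every rule takes the form*

$$
v^+=1\iff\beta_v\,v+\sum_{u\to v}\mu_{u\to v}\,u>\theta_v,\qquad\beta_v:=3\sum_{v\to u}\mu_{v\to u}. \tag{4.2}
$$

*The arcs $q_{i-1}\to q_i$ have weight $\omega$. All other weights and all thresholds are independent of $\omega$.*

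*Proof.* Give $r_m\to q_0$ the weight $1$ and every $q_i$ the threshold $\frac12$. Then (4.2) holds for the $q_i$.

Among the remaining arcs, call $\bar r_{k-1}\to a_k$, $f_k\to p_{k-1}$, and their duals *light*, and give them weight $1$. Call the others *heavy*. Every heavy arc points forward in the list

$$
p_m,a_m,b_m,s_m,\ \dots,\ p_1,a_1,b_1,s_1,\ p_0,\ r_0,\dots,r_m,\ y_1,\dots,y_m,\ f_1,\dots,f_m,
$$

where each gate is understood to be followed by its dual. Let $j(v)\ge1$ be the position of $v$ counted from the end. Give all heavy arcs into $v$ the weight $\lambda_v=10^{j(v)}$. Each listed gate has at most three outgoing arcs, each of weight at most $\lambda_v/10$. Hence

$$
\beta_v+1\le\lambda_v .
$$

A gate with a light input has an outgoing arc, so it also satisfies $\beta_v\ge3$.

With $u,u'$ denoting heavy inputs and $l$ a light input, choose the thresholds as follows.

| rule for $v$ | $\theta_v$ |
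|---|---|
| $0$, $\ u$, $\ u\vee u'$, or $u\vee(v\wedge l)$ | $\beta_v+\frac12$ |
| $u\wedge u'$ | $\lambda_v+\beta_v+\frac12$ |
| $u\wedge(v\vee l)$ | $\lambda_v+\frac12$ |
| $1$ | $-\frac12$ |

In the first row, one active heavy input passes the test. Without one, the test is passed exactly if there is a light input and $v=l=1$. In the second row, the sum is at least $2\lambda_v\ge\lambda_v+\beta_v+1$ if $u=u'=1$, and at most $\lambda_v+\beta_v$ otherwise. In the third row, $u=0$ gives a sum of at most $\beta_v+1\le\lambda_v$, while for $u=1$ the test is passed exactly if $v\vee l=1$. The last row is immediate. ∎

*Proof of Proposition 4.1.* **The network.** Let $V_L$ be the set of gates, with the thresholds from Lemma 4.4, and let $V_R$ be the set of arcs of $G$. Join an arc $e=(u\to v)$ to $u$ with weight $3\mu_e$ and to $v$ with weight $\mu_e$, and set $\theta_e=2\mu_e$. This network is nondegenerate and has $50m+6$ edges.

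Arrange the arcs in groups: first the two arcs into $r_0$ and $\bar r_0$, then one group for each level $1,\dots,m$, and then one group for each arc into $q_0,\dots,q_m$. Each group gives at most $48$ edges, and the edges at any vertex lie in at most two consecutive groups. Together with Lemma 4.3, this proves the first property.

**The trajectory.** Since $3\mu_e\xi_u+\mu_e\xi_v>2\mu_e$ holds exactly if $\xi_u=1$, the right update copies to each arc the value of its tail. In a state in which all arcs carry these values, the left update is (4.2).

Let $\xi^0$ consist of the initial gate values and their copies. Then $\xi^{2t}$ consists of the gate values at time $t$ and their copies. Every change of the state lowers $E$, so $T$ is finite. The state $\xi^T$ is fixed by the next update and by the one that produced it (by the right update if $T=0$). Hence the sequence is constant from $T$ on. Consequently, all $q_i$ and their copies equal $1$ in $\xi^T$. They vanish in $\xi^n$ for $n\le2\tau_m$, so $T>2\tau_m\ge2^m$.

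**The energy.** Write $e_i=(q_{i-1}\to q_i)$. Then

$$
E(\xi)=\omega\sum_{i=1}^m\xi_{e_i}\big(2-3\xi_{q_{i-1}}-\xi_{q_i}\big)+R(\xi),
$$

where the polynomial $R$ does not depend on $\omega$. Let $\Sigma\in\mathbb N$ bound the sum of the absolute values of its coefficients. Any two values of $R$ then differ by at most $\Sigma$. Choose $\omega=2^m\Sigma$.

The first term of $E$ vanishes at $\xi^n$ for $n\le2^m$ and attains its minimum $-2m\omega$ at $\xi^T$. Therefore

$$
E(\xi^n)-\min E\ge2m\omega-\Sigma\ge m\omega\quad(n\le 2^m),\qquad E(\xi^T)-\min E\le\Sigma=2^{-m}\omega .
$$

The weights at each vertex sum to at most $4\omega+\Sigma<5\omega$, and $|\theta_v|\le2\omega$. Dividing all weights and thresholds by $5\omega$ leaves the updates unchanged and gives the second and third properties. ∎

## 5 Relation of Networks to Patch Problems

We now represent each vertex of the network by a tree of cells. The cost will make it unprofitable to split a tree. Each tree reaches into a region that is covered by only one patch, so only that patch can change its value. Throughout this section, $d\ge 2$ and Assumption 3.2 holds.

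#### Placement on the grid

After permuting and reflecting coordinates, $x_R-x_L$ points in the first coordinate direction. Using closed neighborhoods in the maximum norm, fix $\rho>0$ so small that

- the $\rho$-neighborhoods of $[x_L,x_0]$ and $[x_0,x_R]$ lie in $D_L$ and $D_R$, respectively;
- the $\rho$-neighborhood of $x_L$ meets no patch but $D_L$, and that of $x_R$ meets no patch but $D_R$;
- the $\rho$-neighborhood of $[x_L,x_R]$ has volume at most $\Delta^0/(w_M-w_1)$.

Let $B=\lfloor\rho N/3\rfloor$, and let $m$ be maximal with $50m+6\le B^{d-1}/4$. For large $N$ we have $B\ge96$, $m\ge 1$, and

$$
m\ge c_1N^{d-1}, \tag{5.1}
$$

where $c_1>0$ depends only on $\rho$ and $d$. Take the network of Proposition 4.1 for this $m$.

Apply Lemma A.1 with $\ell_L=\lfloor|x_L-x_0|/(2h)\rfloor$ and $\ell_R=\lfloor|x_R-x_0|/(2h)\rfloor$. It gives distinct points $\pi_e\in[B]^{d-1}$, one for each edge. For each side, with its value of $\ell$, it also gives disjoint trees in the grid graph on $[\ell+B]\times[B]^{d-1}$, one for each vertex. The tree of $v$ contains the nodes $(1,\pi_e)$, $e\ni v$, and a *root* with first coordinate greater than $\ell$.

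Index the cells by points of $\mathbb Z^d$ such that the closure of cell $0$ contains $x_0$. Send a tree node $(j,\pi)$ to the cell $(1-2j,2\pi)$ on the left side and to the cell $(2j-1,2\pi)$ on the right side. Add the midpoints of all tree edges. This yields disjoint trees of cells $\mathcal T_v$ with root cells $o_v$.

For an edge $e=\{v,v'\}$ with $v\in V_L$, the *link* $z_e=(0,2\pi_e)$ is adjacent to

$$
z_e^-=(-1,2\pi_e)\in\mathcal T_v\qquad\text{and}\qquad z_e^+=(1,2\pi_e)\in\mathcal T_{v'}.
$$

Let $Z$ be the set of all tree cells and links.

The only adjacencies within $Z$ are those in the trees and those between $z_e$ and $z_e^\pm$. To see this, note that all nodes have the parity pattern (odd, even, …, even), while midpoints and links deviate from it in exactly one coordinate. Of two adjacent cells in $Z$, exactly one is therefore a node. A midpoint or link has only two neighbors with the node pattern, and these are the intended ones.

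Every point of the cell with index $i$ is within distance $h$ of $x_0+hi$. Thus the left tree cells and the links lie within distance $(2B+1)h\le\rho$ of $[x_L,x_0]$, and the left roots lie within this distance of $x_L$. The same holds on the right. We obtain the following properties.

- **(G1)** All left tree cells and all links belong to $D_L$. All right tree cells and all links belong to $D_R$.
- **(G2)** Left roots belong only to $D_L$, and right roots belong only to $D_R$.
- **(G3)** Two controls in $X_N$ that agree outside $Z$ have $L^1$-distance at most $\Delta^0$.

#### The linear cost

Set $\gamma(z)=2d+1$ for $z\notin Z$. For $z\in Z$, let $n(z)$ be the number of neighbors of $z$ outside $Z$, and set

$$
\gamma(z)=-n(z)+\sum_v\theta_v\mathbb 1_{z=o_v}+\sum_e\Big((2-\kappa_e)\mathbb 1_{z=z_e}-\mathbb 1_{z=z_e^-}-\mathbb 1_{z=z_e^+}\Big).
$$

Since $n(z)\le2d-1$ and every tree cell touches at most one link, we have $|\gamma|\le2d+1$. For a binary function $u$ on the cells, let

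$$
\hat J(u)=\sum_z\gamma(z)u(z)+\sum_{z\sim z'}|u(z)-u(z')|.
$$

The *encoding* $u[\xi]$ of a network state equals $\xi_v$ on $\mathcal T_v$, equals $\xi_v\xi_{v'}$ on the link of $\{v,v'\}$, and vanishes outside $Z$.

**Lemma 5.1.** *Let $u$ be binary, and define $\xi_v=u(o_v)$. Then $\hat J(u)\ge E(\xi)$, with equality if and only if $u=u[\xi]$.*

*Proof.* Changing $u$ from $1$ to $0$ on a cell outside $Z$ lowers $\hat J$ by at least $1$ and leaves $\xi$ unchanged. We may thus assume that $u=0$ outside $Z$. The terms $-n(z)u(z)$ then cancel the jumps between $Z$ and its complement.

The two jumps at a link $z_e$ and the three linear terms associated with $e$ add up to

$$
\Psi_e=u(z_e)\big(4-2u(z_e^-)-2u(z_e^+)-\kappa_e\big),
$$

as one checks for $u(z_e)=0$ and $u(z_e)=1$. If $k_v$ denotes the number of jumps of $u$ within $\mathcal T_v$, then

$$
\hat J(u)=\sum_v(\theta_v\xi_v+k_v)+\sum_e\Psi_e .
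$$

Let $e=\{v,v'\}$. Since $0<\kappa_e<1$,

$$
\Psi_e\ge-\kappa_eu(z_e^-)u(z_e^+)\ge-\kappa_e(\xi_v\xi_{v'}+k_v+k_{v'}).
$$

The first inequality is an equality exactly if $u(z_e)=u(z_e^-)u(z_e^+)$. The second is an equality if $k_v=k_{v'}=0$, and is trivial otherwise. Summation gives

$$
\hat J(u)\ge E(\xi)+\sum_vk_v\Big(1-\sum_{e\ni v}\kappa_e\Big).
$$

The factors in parentheses are positive by Proposition 4.1. Hence $\hat J(u)\ge E(\xi)$, with equality exactly if $u$ is constant on every tree and every link carries the product of its two tree values. ∎

*Proof of Theorem 3.3.* Set

$$
g=\frac{\alpha}{h}\gamma,\qquad w^n=w_1+(w_M-w_1)\,u[\xi^n].
$$

Decomposing $w\in X_N$ into its superlevel sets gives

$$
J(w)=w_1\int_\Omega g\,\mathrm dx+\alpha h^{d-1}\sum_{j=1}^{M-1}(w_{j+1}-w_j)\,\hat J(\chi_{\{w>w_j\}}). \tag{5.2}
$$

**Patch subproblems.** Fix $n$ and $D$. We first minimize $\hat J$ over the binary functions $u$ that agree with $u[\xi^n]$ on all cells not belonging to $D$.

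If $D\notin\{D_L,D_R\}$, then (G2) fixes all root values. By Lemma 5.1, the unique minimizer is $u[\xi^n]$.

If $D=D_L$, then (G2) fixes the right root values. Let $\xi'$ be the left update of $\xi^n$. A feasible $u$ with root values $\xi$ satisfies

$$
\hat J(u)\ge E(\xi)\ge E(\xi').
$$

By Lemma 5.1 and nondegeneracy, equality holds throughout exactly if $u=u[\xi']$. This function is feasible by (G1), so it is the unique minimizer. In the same way, $D_R$ produces the right update.

If $w$ is feasible for $\operatorname{TRP}(w^n,D,\infty)$, then each $\chi_{\{w>w_j\}}$ is feasible for the binary problem just solved. By (5.2), the unique minimizer of $\operatorname{TRP}(w^n,D,\infty)$ is therefore $w_1+(w_M-w_1)u$, where $u$ is the binary minimizer. By (G3), it is feasible for every $\Delta\ge\Delta^0$.

For $n<T$, one of the two network updates fixes $\xi^n$, and the other yields $\xi^{n+1}\ne\xi^n$. Both fix $\xi^T$. This proves (a).

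**Optimality gap.** By Lemma 5.1 and (5.2), $J^*$ is attained at $w^*=w_1+(w_M-w_1)u[\xi^*]$ for any minimizer $\xi^*$ of $E$. Thus

$$
J(w^n)-J^*=\alpha h^{d-1}(w_M-w_1)\big(E(\xi^n)-\min E\big).
$$

Proposition 4.1 and (5.1) give (b) with $c=c_1/5$ once $N\ge w_M-w_1$. Finally, $w^*$ is feasible for $\operatorname{TRP}(w^0,\Omega,\Delta^0)$ by (G3), which proves (c). ∎

*Remark 5.2.* The discretized method sees only the cell averages of $g$, so $g$ can be replaced by a smooth function with the same averages without changing the iterates.

The values of $\gamma$ are rational numbers with $O(N^{d-1})$ bits. Exponentially fine coefficients are unavoidable. If $|\gamma|\le2d+1$ and all values of $\gamma$ are multiples of $1/\nu$, then each update lowers $J$ by at least $\alpha h^{d-1}/\nu$. Since $J$ varies by $O(\alpha N)$ over $X_N$, there are then only $O(\nu N^d)$ updates.

## 6 Sharpness and Extensions

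We first show that the exponent in Theorem 3.3 cannot be increased. Call two cells *equivalent* if they belong to the same patches. Let $\Gamma$ be the set of cells that have an inequivalent neighbor. The center of such a cell is within distance $h$ of a patch boundary. Since these boundaries are Lipschitz, $|\Gamma|=O(N^{d-1})$.

**Theorem 6.1.** *Let $d\ge1$, let $F$ be linear, and let $\Delta^0\ge w_M-w_1$, so that the trust region is nonbinding. Then every patch method performs at most $|\mathcal D|\,M^{|\Gamma|}$ updates.*

*For such a radius and fixed $\mathcal D$ and $W$, the largest number of updates of block-SLIP over all linear $F$ and all starting points is thus bounded independently of $N$ if $d=1$. It is $2^{\Theta(N^{d-1})}$ if $d\ge2$ and Assumption 3.2 holds.*

*Proof.* For an equivalence class $C$, let $J_C$ collect all terms of $J$ that involve a cell of $C\setminus\Gamma$. All neighbors of such a cell lie in $C$. Hence

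$$
J(w)=J_\Gamma(w|_\Gamma)+\sum_CJ_C(w|_C)
$$

for a suitable function $J_\Gamma$. Call $w$ *settled* on $C$ if $w|_C$ minimizes $J_C$ subject to its own values on $C\cap\Gamma$.

A minimizer of a subproblem on $D$ is settled on every class whose cells belong to $D$. Overwriting a control on $D$ replaces it entirely on these classes and does not affect the other classes. Each iterate is therefore settled on all classes of the patches that have been overwritten so far, and it equals the starting point on the remaining classes. Its objective value is thus determined by its restriction to $\Gamma$ and by the set of patches overwritten so far.

From the first update on, this set is nonempty and can only grow, so it takes at most $|\mathcal D|$ values. Since $J$ decreases strictly with each update, the bound follows. The matching lower bound is Theorem 3.3. ∎

The instances of Theorem 3.3 have a linear cost that varies on the scale of the grid, and their starting point is not constant. Each of these three features can be removed separately.

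**Corollary 6.2.** *Let $g,\alpha,w^0,\dots,w^T$ be as constructed for Theorem 3.3.*

*(a) (Refinement.) Suppose that every cell is contained in or disjoint from each patch. Then, for every $\nu\in\mathbb N$, statements (a)–(c) of Theorem 3.3 remain true with the same data and bounds if $X_N$ is replaced by $X_{\nu N}$.*

*(b) (Tracking objectives.) Let $S:L^2(\Omega)\to Y$ be an injective bounded linear map into a Hilbert space. There are $u_d\in Y$ and a regularization parameter such that, for $F(w)=\frac12\|Sw-u_d\|_Y^2$, every patch method started at $w^0$ is at $w^n$ after $n$ updates. Block-SLIP performs $T$ updates.*

*(c) (Zero starting point.) Let $W=\{0,1\}$. There is a convex $F:L^1(\Omega)\to\mathbb R$ with Lipschitz continuous gradient such that every patch method started at $0$ needs at least $T-1$ updates to reach a point with $\operatorname{pred}=0$ on all patches at radius $\Delta^0$.*

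*Proof.* **(a)** For $w\in X_{\nu N}$ and $s\in[\nu]^d$, let $w^{(s)}\in X_N$ take on each coarse cell the value of $w$ on its subcell at position $s$. The mean of $(g,w^{(s)})$ over $s$ is $(g,w)$.

Sampling along a line of fine cells does not increase the variation, and each such line is sampled for a fraction $\nu^{1-d}$ of the positions $s$. Therefore

$$
\nu^{-d}\sum_sJ(w^{(s)})\le J(w).
$$

In particular, $J^*$ is unchanged. If $w$ is feasible for the fine version of $\operatorname{TRP}(w^n,D,\infty)$, then every $w^{(s)}$ is feasible for the coarse version. If $w$ is optimal, then all $w^{(s)}$ must equal the unique coarse minimizer, and so does $w$. The statements for finite radii follow from (G3).

**(b)** Since $S$ is injective on the finite-dimensional space of cellwise constant functions, there is $\eta\in Y$ with $(Sw,\eta)_Y=-(g,w)$ on this space. Take $u_d=\lambda\eta$ and the regularization parameter $\lambda\alpha$. After division by $\lambda$ and removal of a constant, the objective on $X_N$ is

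$$
(g,w)+\alpha\operatorname{TV}(w)+\frac1{2\lambda}\|Sw\|_Y^2 .
$$

The finitely many problems $\operatorname{TRP}(w^n,D,\infty)$ of Theorem 3.3 have finite feasible sets and unique minimizers. These minimizers are thus unchanged for large $\lambda$, and they lie within the radius $\Delta^0$. For each step from $w^n$ to $w^{n+1}$, we have $\operatorname{ared}/\operatorname{pred}\to1$ as $\lambda\to\infty$. Hence all these steps are acceptable for large $\lambda$.

**(c)** Let $\hat w$ be the iterate with index $2$. Let $o$ be the root of the gate $\bar p_m$, and let $o'$ be the root of an arc leaving this gate. Then $w^n(o)=w^n(o')=1$ for all $n\ge2$. For $w\in L^1(\Omega)$, write $w(z)$ for its average over the cell $z$, and define the affine functional

$$
\psi(w)=\sum_z(1-2\hat w(z))(w(z)-\hat w(z))+N^d\big(1-w(o)-w(o')\big).
$$

On $X_N$, the sum counts the cells on which $w\ne\hat w$. Hence $\psi(w)\le0$ if $w(o)=w(o')=1$, and $\psi(w)\ge1$ otherwise. Set

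$$
F(w)=(g,w)+\lambda\varphi(\psi(w))-\Lambda\big(w(o)+w(o')\big),\qquad\varphi(t)=\int_0^t\min\{1,\max\{0,s\}\}\,\mathrm ds,
$$

where $\lambda$ exceeds the oscillation of $(g,\cdot)+\alpha\operatorname{TV}$ on $X_N$ and $\Lambda>0$ is chosen below. This $F$ is convex and has a Lipschitz continuous gradient.

Suppose that $\bar w\in X_N$ vanishes outside $Z$ and satisfies $\psi(\bar w)\ge1$. Changing any cell to its value in $\hat w$ strictly lowers the model at $\bar w$. The unique minimizer on a patch $D$ therefore equals $\hat w$ on the cells of $D$. It lies in the trust region by (G3).

If this step keeps $\psi\ge1$, then $\operatorname{ared}=\operatorname{pred}$. Otherwise it switches on $o$ or $o'$. In that case $\operatorname{pred}\ge\Lambda$, while $\operatorname{pred}-\operatorname{ared}$ is bounded independently of $\Lambda$. For large $\Lambda$, every such step with $\operatorname{pred}>0$ is thus acceptable without a reduction of the radius.

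Now start at $0$. By (G2), $\psi\ge1$ holds until both $D_L$ and $D_R$ have been overwritten, and until then one of them has $\operatorname{pred}>0$. Afterwards the iterate is $\hat w$, by (G1). At each $w^n$ with $n\ge2$, both $\varphi\circ\psi$ and its gradient vanish, and the term with $\Lambda$ attains its minimum over $X_N$. Theorem 3.3(a) therefore remains valid for $n\ge2$, with $\operatorname{ared}=\operatorname{pred}$, and $T-2$ further updates are required. ∎

Finally, for linear $F$, a patchwise optimal point can be reached with polynomially many updates if the subproblems are restricted. Separating upward and downward moves is a familiar device in submodular minimization; see, e.g., [7].

**Proposition 6.3.** *Let $F$ be linear and fix $\Delta>0$. In a first phase, add the constraint $w\ge\bar w$ to $\operatorname{TRP}(\bar w,D,\Delta)$ and apply improving minimizers, one patch at a time and in any order, until there are none. In a second phase, do the same with the constraint $w\le\bar w$. Then at most $2(M-1)N^d$ updates occur, and the final point solves its unrestricted subproblem with radius $\Delta$ on every patch.*

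*Proof.* The iterates are monotone within each phase, which gives the bound. The inequality

$$
J(v\vee w)+J(v\wedge w)\le J(v)+J(w) \tag{6.1}
$$

holds termwise on $X_N$. Call $w$ *upward optimal* if no $v\ge w$ that is feasible for a subproblem at $w$ has a smaller objective value. The first phase ends at such a point.

The second phase preserves this property. Let it move from an upward optimal $w$ to $w'\le w$ on $D$, and let $v\ge w'$ be feasible at $w'$ for a patch $D'$. Since $0\le(v\vee w)-w\le v-w'$, the control $v\vee w$ is feasible at $w$ for $D'$. Hence $J(v\vee w)\ge J(w)$. Since $w'\le v\wedge w\le w$, the control $v\wedge w$ is feasible for the problem solved by $w'$. Hence $J(v\wedge w)\ge J(w')$. Now (6.1) gives $J(v)\ge J(w')$.

At the final point $w$, every feasible $v$ thus satisfies $J(v\vee w)\ge J(w)$ and $J(v\wedge w)\ge J(w)$. Another application of (6.1) gives $J(v)\ge J(w)$. ∎

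Proposition 6.3 guarantees patchwise optimality only. It makes no claim about the global optimality gap.

## A Auxiliary Results

**Lemma A.1.** *Let $H$ be a bipartite graph with $Q\ge1$ edges that has the first property in Proposition 4.1. Let $d\ge2$, let $B\ge96$ be an integer with $Q\le B^{d-1}/4$, and let $\ell_L,\ell_R\ge0$ be integers. Then there are distinct points $\pi_e\in[B]^{d-1}$, one for each edge, with the following property.*

*For each side of $H$, with $\ell=\ell_L$ or $\ell=\ell_R$ accordingly, the grid graph on $[\ell+B]\times[B]^{d-1}$ contains vertex-disjoint trees, one for each vertex of that side. The tree of $v$ contains $(1,\pi_e)$ for all $e\ni v$ and a node whose first coordinate exceeds $\ell$.*

*Proof.* Given a numbering of the edges by $[Q]$, let $I_v$ be the set of numbers of the edges at $v$. On each side, these sets partition $[Q]$.

**Case $d=2$.** Take a polygonal plane drawing of $H$ and a spanning tree of the graph that $H$ subdivides. Next to each edge of this tree, draw a parallel polygonal arc with the same endpoints. These arcs form a plane tree that meets the drawing of $H$ exactly in $V_L$.

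A sufficiently thin regular neighborhood of this tree is a closed disk. It contains $V_L$ in its interior and misses $V_R$, and its boundary crosses each edge of $H$ exactly once. Number the edges in the order of these crossings, and set $\pi_i=i$.

Let $v\ne v'$ lie on the same side. There are no numbers $i<j<k<l$ with $i,k\in I_v$ and $j,l\in I_{v'}$. Otherwise, two disjoint curves on the same side of a Jordan curve would join interlaced pairs of its points. Consequently, either the intervals spanned by $I_v$ and $I_{v'}$ are disjoint, or one of the two sets lies strictly between consecutive elements of the other.

Set $\delta_v=1+\max I_v-\min I_v\le B$, and take for $v$ the comb

$$
\big(\{\ell+\delta_v\}\times[\min I_v,\max I_v]\big)\ \cup\ \bigcup_{i\in I_v}\big([\ell+\delta_v]\times\{i\}\big),
$$

with the edges along these segments. Combs whose intervals are disjoint do not meet. If $I_{v'}$ lies between consecutive elements of $I_v$, then $\delta_{v'}<\delta_v$, and the comb of $v'$ fits between two teeth of the comb of $v$. Hence the combs are disjoint.

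**Case $d\ge3$.** A Hamiltonian path of the grid $[B]^{d-2}$ identifies the rectangular grid $[B]\times[B^{d-2}]$ with a spanning subgraph of $[B]^{d-1}$. In this rectangle, consider the serpentine path that traverses the odd rows $[B]\times\{2j-1\}$ and passes through even rows only at their ends.

Each point of an even row, apart from its two ends, is off the path and is adjacent to its own path vertex in the preceding row. There are

$$
(B-2)\lfloor B^{d-2}/2\rfloor\ge B^{d-1}/4\ge Q
$$

such points. Choose $\pi_1,\dots,\pi_Q$ among them so that their path vertices $\zeta_1,\dots,\zeta_Q$ occur in this order along the path.

Use the edge numbering from Proposition 4.1, for which $\max I_v-\min I_v<96$. Let $\delta_v\in[96]$ be congruent to $\min I_v$ modulo $96$. In the layer with first coordinate $\ell+\delta_v$, take the subpath from $\zeta_{\min I_v}$ to $\zeta_{\max I_v}$ and the edges $\zeta_i\pi_i$, $i\in I_v$. Attach the segments $[\ell+\delta_v]\times\{\pi_i\}$, $i\in I_v$. This is the tree of $v$.

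Let $v\ne v'$ lie on the same side. Their segments are disjoint and avoid all subpaths. If their subpaths lie in the same layer, then $\min I_v$ and $\min I_{v'}$ differ by at least $96$, so the subpaths are disjoint as well. ∎
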